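# Near-Optimal Sequential Search for Sparse Targets in Polynomial Time Using $1+\varepsilon$ Times the Energy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the allocation of a fixed sensing budget over independent cells under the convex search cost of Bashan, Raich, and Hero. Their policy is optimal for a uniform prior among two-stage policies with a uniform first stage. We give a polynomial-time policy that competes with all policies, whatever their number of stages. For each fixed $\varepsilon>0$, it uses at most $1+\varepsilon$ times the budget on every sample path, and its expected cost is within a factor $1+\varepsilon$ of the optimum. Each cell may have its own prior and its own finite-state observation model. We assume that the total prior weight is at least one, which means that at least one target is expected when the cost weights only targets. For Gaussian measurements of bounded, constant amplitudes, the factor on the cost can be removed. Under the same assumptions, we also approximate the best two-stage policy for nonuniform priors in polynomial time. An example with erasures shows that two stages can be far from optimal even with any constant multiple of the budget.**

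***Index Terms*—Adaptive sensing, approximation schemes, energy allocation, optimal stopping, sparse signals.**

## I. INTRODUCTION

This paper asks whether the best adaptive search for sparse targets can be approached with a polynomial amount of computation. A sensor divides a fixed budget among $Q$ cells, a few of which form an unknown region of interest (ROI). In radar the budget is a number of pulses, and in X-ray screening it is a dose. In both cases the limit applies to every scan, not to an average over scans. This couples the cells, and exact dynamic programming has a state space exponential in $Q$.

Bashan, Raich, and Hero [1] proposed a convex cost for this task and derived a water-filling rule, the adaptive resource allocation policy (ARAP). For a uniform prior, ARAP is optimal among two-stage policies whose first stage is uniform. Their Theorem 1 deduces that it is no worse than exhaustive search. They note that a nonuniform prior leads to a $(Q+1)$-dimensional search; see also [2]. Newstadt *et al.* [3] adapted the method to such priors, and Hitchings and Castañón [4] simplified it by Lagrangian relaxation. We keep the cost of [1] and enlarge the comparison class to all policies.

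Wei and Hero [5] formulated the multistage problem for a closely related cost as a dynamic program. Because of its size, they used open-loop feedback policies, which improve with the number of stages. In [6] they bounded the two-stage gain and its rate of convergence to the oracle gain at high signal-to-noise ratio (SNR). Distilled sensing [7] has asymptotic guarantees for support recovery. These results do not provide a policy arbitrarily close to the multistage optimum at a given $Q$ and SNR.

The search problem is also a finite-horizon bandit problem. Index policies built from a relaxed budget are asymptotically optimal for related problems with many arms [8]. For general instances of reward-maximizing bandits, the policies of [9]–[11] obtain a constant fraction of a linear programming bound. Approximation schemes, some with an enlarged budget, are known for stochastic knapsack and related programs [12]–[14], where an item is not revisited. Here cells are revisited, and a rare failure to finish the search can cost $Q$ times the optimum. Moreover, relaxing the budget can change the optimum by a factor of about two (Section IV).

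We make two contributions. Both assume independent cells, measured separately, with total prior weight at least one.

1. For finite-state observation models, we give a policy within $1+\varepsilon$ of the fully sequential optimum in both cost and budget. For fixed $\varepsilon$, its running time is nearly linear in the size of the model.
2. We give the same guarantee, in polynomial time, within the class of two-stage policies with nonuniform priors and unrestricted first stage.

Both extend to Gaussian measurements of bounded, constant amplitudes. To our knowledge, they are the first approximation schemes for this problem. The general dependence on $\varepsilon$ is too large for practical use. When many targets are expected, however, a simple sweep suffices, and its running time is linear in $1/\varepsilon$.

Several tools are borrowed. Serving cells at decreasing prices comes from the theory of the Gittins index [15]. Splitting items into large and small, and acting in blocks, are standard in knapsack schemes [12], [13]. We also use the sampled lookahead of Kearns *et al.* [16] and, for two stages, the exponential-sum method of Li and Deshpande [17]. The new step is structural. An initial screening of all cells at a high price loses almost nothing, and afterwards only a bounded number of cells need joint control.

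Section II sets up the model, and Section III gives the policies and their guarantees. Section IV compares them with two-stage search and with the relaxed problem. Section V treats Gaussian measurements, and Section VI concludes. The longer proofs are in the Appendix.

## II. PROBLEM FORMULATION

Let $I_i$ indicate that cell $i\in\{1,\dots,Q\}$ belongs to the ROI $\Psi$, and let $p_i=\Pr(I_i=1)$. If cell $i$ receives total effort $\Lambda_i$, the cost of [1] is

$$J=\sum_{i=1}^Q\frac{a_i}{\Lambda_i},\qquad a_i=\nu I_i+(1-\nu)(1-I_i),\tag{1}$$

where $\nu\in[1/2,1]$. Thus $0\le a_i\le1$. We delete cells with $Ea_i=0$ and call $m=\sum_iEa_i$ the *total prior weight*. For $\nu=1$, it is the expected number of targets.

### A. Allocation of Pulses

Until Section V, effort is counted in pulses. The $j$th pulse on cell $i$ reveals a finite-valued *state* $s_i(j)$. We make two assumptions:

- The vectors $(I_i,s_i(1),s_i(2),\dots)$ are independent over $i$.
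- Given $s_i(j)$, the pair consisting of $I_i$ and the later states is independent of the earlier states.

A state is thus a sufficient statistic for the returns from one cell. It records the cell, the pulse count $\Lambda(s)$, and the posterior weight $W(s)=E[a_i\mid s]$.

A policy chooses the next cell, or stops, using the states seen so far and independent randomization. A finite cost requires a pulse on every cell, so all policies begin with one pulse per cell. Given the history of any policy, the cells are independent, with laws determined by their current states $s_i$. Each $W(s_i)$ is a martingale, and the conditional cost at termination is $\sum_iW(s_i)/\Lambda(s_i)$.

For an integer $B\ge Q$, let $J^*(B)$ be the least expected cost among policies that use at most $B$ pulses on every sample path. This class includes policies with any number of stages. Since $\Lambda_i\le B$,

$$J^*(B)\ge m/B.\tag{2}$$

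The input lists the initial laws, transition probabilities, and weights up to count $B$. Its size is $n\ge QB$. Returns from a cell beyond count $B$ are ignored, so its weight then stays fixed. Arithmetic operations, elementary functions, and uniform random draws have unit cost. All constants in $O(\cdot)$ are absolute.

### B. The Single-Cell Problem

Suppose each pulse has price $\mu>0$. Define

$$D_\mu(s)=\min_\tau E\left[\frac{W(s_\tau)}{\Lambda(s)+\tau}+\mu\tau\right],$$

where the stopping time $\tau$ counts further pulses from $s$, and $s_\tau$ is the state reached. With $s'$ denoting the next state,

$$D_\mu(s)=\min\{W(s)/\Lambda(s),\ \mu+E[D_\mu(s')\mid s]\}.\tag{3}$$

Call $s$ *$\mu$-settled* if $D_\mu(s)=W(s)/\Lambda(s)$. It is optimal to stop at the first settled state. This time is bounded, because every state with $\Lambda(s)\ge1/\mu$ is settled. From count $B$ on, the problem is an explicit scalar convex minimization, so backward induction computes $D_\mu$ in $O(n)$ operations.

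*Lemma 1:* The following hold.

(a) A $\mu$-settled state is settled at every higher price and satisfies $W\le2\mu\Lambda^2$. Also, $D_{c\mu}\le cD_\mu$ for $c\ge1$.

(b) $D_\mu(s)\le2\sqrt{\mu W(s)}$. From any state, the expected number of pulses needed to settle is at most $2/\sqrt\mu$.

(c) If $\mu=h^{-2}$ for a positive integer $h$, then $W(s)/(\Lambda(s)+h)\le D_\mu(s)$.

(d) Under any policy, $D_\mu(s_i)+\mu\Lambda(s_i)$ is a submartingale. Pulses applied at states that are not $\mu$-settled contribute no drift.

(e) Run each cell from its first pulse until it settles at its own deterministic price, with all prices at least $\mu$. If the total count $S$ satisfies $ES\le y\le x$, then

$$\Pr(S\ge x)\le\exp\left\{-\tfrac12\sqrt\mu\,(\sqrt x-\sqrt y)^2\right\}.$$

*Proof:* The value $D_\mu$ is nondecreasing in $\mu$ and at most $W/\Lambda$. At a settled state, $W/\Lambda\le\mu+W/(\Lambda+1)$. These facts and the definition give (a).

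For (b), when $W>0$, take exactly $\lceil\sqrt{W/\mu}\rceil-1$ more pulses. The optimal $\tau$ satisfies $\mu E\tau\le D_\mu(s)$, which gives the second claim.

For (c), take expectations in

$$\frac{W(s_\tau)}{\Lambda+\tau}+\mu\tau\ge\frac{W(s_\tau)}{\Lambda+h}.$$

This inequality is clear if $\tau\le h$, and otherwise follows from $\mu\tau>1/h$. Part (d) follows from (3).

For (e), we use Khas'minskii's classical moment argument. Let $\tau$ be a settling time and $c=2/\sqrt\mu$. The inequality $\tau^j\le j\sum_{t=0}^{\tau-1}(\tau-t)^{j-1}$, the Markov property, and (b) give $E\tau^j\le j!\,c^{j-1}E\tau$ by induction. Hence $Ee^{u\tau}\le1+uE\tau/(1-uc)$ for $0\le u<1/c$. By independence, $Ee^{uS}\le\exp\{uy/(1-uc)\}$. Apply Markov's inequality with $uc=1-\sqrt{y/x}$. ∎

## III. SEARCH POLICY

### A. Sequential Search Policy

Fix $0<\varepsilon\le1/4$, and suppose first that $B\ge\varepsilon^{-3}$. Put

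$$h=\lfloor\varepsilon^3B\rfloor,\qquad K=B/h,\qquad \delta=\varepsilon^{30},\qquad \mu_l=\frac{(1+\varepsilon)^l}{h^2}\quad(l\in\mathbb Z).$$

Then $\varepsilon^{-3}\le K\le2\varepsilon^{-3}$. Let $l_+$ be the least index with $\mu_l\ge1$, and let $l_-$ be the greatest index with $\mu_l\le\varepsilon/B^2$. Every state is $\mu_{l_+}$-settled.

A *pass* at price $\mu$ visits the cells in a fixed order and pulses each until it is $\mu$-settled. A *sweep* is a sequence of passes at decreasing prices, subject to a pulse limit. If a pulse is called for once the limit has been reached, the sweep is *interrupted*: the current cell receives $h$ final pulses, and the whole search ends.

**Algorithm 1: Screening, lookahead, and completion**

*Step 1:* Give each cell one pulse. Sweep all cells at prices $\mu_{l_+-1},\dots,\mu_0$, with the total count limited to $\lfloor(1+3\varepsilon)B\rfloor$. If the sweep finishes, let $\mathbf s=(s_i)$ be the joint state and $S$ the total count, and put $b=(B-S)_++h$.

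*Step 2:* Call a cell *heavy* if its count exceeds $\delta B$, and *light* otherwise. There are $k\le2/\delta$ heavy cells. Using the states at the end of Step 1, define

$$g(z)=\max\Big\{0,\ \max_{l_-\le l\le0}\Big[\sum_{i\text{ light}}D_{\mu_l}(s_i)-\mu_lz\Big]\Big\}.\tag{4}$$

Adaptively give blocks of $\lceil h/k\rceil$ pulses to heavy cells, using $Z\le b+h$ pulses in all ($Z=0$ if $k=0$). Choose the blocks by the lookahead of Appendix C, which minimizes to within $2\varepsilon/B$ the expected terminal value of

$$\Phi=\sum_{i\text{ heavy}}\frac{W(s_i)}{\Lambda(s_i)}+g(b+h-Z).\tag{5}$$

*Step 3:* Sweep the light cells at prices $\mu_{-1},\dots,\mu_{l_-}$, with a limit of $z=b+h-Z$ new pulses.

If $B<\varepsilon^{-3}$, we instead give each cell one pulse and apply the lookahead to all cells, with single-pulse blocks, $g=0$, and $B-Q$ further pulses.

### B. Properties of the Sequential Policy

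*Theorem 1:* For independent finite-state cells as in Section II-A and $0<\varepsilon\le1/4$, Algorithm 1 uses at most $(1+4\varepsilon)B$ pulses on every sample path. It performs $2^{\mathrm{poly}(1/\varepsilon)}\,n\log(2n)$ operations, and

$$EJ\le(1+\varepsilon)J^*(B)+O(\varepsilon/B).\tag{6}$$

In particular, if $m\ge1$, then $EJ\le(1+O(\varepsilon))J^*(B)$. If $m\ge6\varepsilon^{-3}$, Step 1 alone satisfies (6) and takes $O(\varepsilon^{-1}n\log n)$ operations.

The proof uses two lemmas, proved in the Appendix. Let $V(\mathbf s,b)$ be the least expected cost from joint state $\mathbf s$ with at most $b$ further pulses. The first lemma says that screening before anything else costs at most $h$ pulses.

*Lemma 2:* Run Step 1 with its limit removed, and define $\mathbf s$, $S$, and $b$ as above. Then $EV(\mathbf s,b)\le J^*(B)$.

The second says that the rest of the algorithm is nearly optimal after screening.

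*Lemma 3:* Given any history in which Step 1 is not interrupted, the conditional expected cost of Algorithm 1 is at most $(1+\varepsilon)V(\mathbf s,b)+O(\varepsilon/B)$.

*Proof of Theorem 1:* Appendix C covers $B<\varepsilon^{-3}$, so assume $B\ge\varepsilon^{-3}$. The number of pulses is at most $(1+3\varepsilon)B+3h\le(1+4\varepsilon)B$. There are $O(\varepsilon^{-1}\log B)$ prices, each requiring $O(n)$ operations. Appendix C accounts for the remaining computation.

Consider Step 1 without its limit. Call the end of the initial pulses, and the end of each visit to a cell, a *checkpoint*. By Lemma 1(a), at a checkpoint of pass $l$ the visited cells are at their first $\mu_l$-settled states. The others are at their first $\mu_{l+1}$-settled states. The expected total count starts at $Q\le B$ and grows by at most $2h\le\varepsilon B$ between checkpoints.

Let the *reference checkpoint* be the first whose expected count is at least $(1+\varepsilon)B$, or the last checkpoint if there is none. This choice is deterministic, and all expected counts up to it are at most $(1+2\varepsilon)B$.

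Let $F$ be the event that the actual sweep is interrupted before the reference checkpoint. Let $F_l$ be the event that this happens in pass $l$. On $F_l$, the count of the unlimited sweep exceeds $(1+3\varepsilon)B$ at the end of that pass or at the reference checkpoint, whichever comes first. With $x_l=B\sqrt{\mu_l}$, Lemma 1(e) gives

$$\Pr(F_l)\le e^{-\varepsilon^2x_l/16}.$$

At the interruption, every cell except the current one is $\mu_{l+1}$-settled. By Lemma 1(a), the conditional expected cost is at most $4\mu_{l+1}B+1/h\le6x_l^2/B$. Since $x_l\ge\varepsilon^{-3}(1+\varepsilon)^{l/2}$ and $e^{-y}=O(y^{-10})$,

$$E[J\mathbf 1_F]=O\Big(\frac1B\sum_{l\ge0}\varepsilon^{-20}x_l^{-8}\Big)=O(\varepsilon^3/B).\tag{7}$$

It remains to bound the cost outside $F$.

*Case 1: The expected count at the reference checkpoint is at least $(1+\varepsilon)B$.* Let $\Lambda_i^\circ$ be the counts of the unlimited sweep there, and let $\mu(i)\in\{\mu_l,\mu_{l+1}\}$ be the corresponding prices. Let $\Lambda_i^*$ be the final counts of an optimal policy with budget $B$. By Lemma 1(d),

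$$E[a_i/\Lambda_i^\circ+\mu(i)\Lambda_i^\circ]\le E[a_i/\Lambda_i^*+\mu(i)\Lambda_i^*].$$

Summing over cells gives

$$E\sum_i a_i/\Lambda_i^\circ\le J^*(B)+\mu_{l+1}B-\mu_l(1+\varepsilon)B=J^*(B).$$

Outside $F$, Step 1 gives cell $i$ at least $\Lambda_i^\circ$ pulses. Hence $E[J\mathbf 1_{F^c}]\le J^*(B)$, even without Steps 2 and 3.

*Case 2: The expected count at the reference checkpoint is below $(1+\varepsilon)B$.* The reference checkpoint is then the last, so $F^c$ is the event that Step 1 finishes. Lemmas 2 and 3 and $V\ge0$ give

$$E[J\mathbf 1_{F^c}]\le(1+\varepsilon)J^*(B)+O(\varepsilon/B).$$

Adding (7) proves (6) in both cases, and (2) gives the statement for $m\ge1$.

Finally, at the last checkpoint, Lemma 1(a) gives $\Lambda(s_i)\ge h\sqrt{W(s_i)/2}\ge hW(s_i)/\sqrt2$. The expected total count is therefore at least $hm/\sqrt2$. If $m\ge6\varepsilon^{-3}$, this exceeds $2B$, so Case 1 applies. ∎

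### C. Two-Stage Search Policy for Nonuniform Priors

Algorithm 1 may use many rounds of feedback. Suppose only one is available. The first stage assigns integer counts $x_i\ge1$ with $\sum_ix_i\le B$. As in [1], the second stage distributes the remaining effort in real amounts, and water-filling is optimal for it. Let $J_2^*(B)$ be the least expected cost over all first stages.

*Theorem 2:* For independent finite-state cells with $m\ge1$ and $0<\varepsilon\le1/4$, one can compute a first stage in $(2Q)^{\mathrm{poly}(1/\varepsilon)}n\log(2n)$ operations such that water-filling to total effort $(1+3\varepsilon)B$ gives

$$EJ\le(1+O(\varepsilon))J_2^*(B).$$

The proof is in Appendix D.

## IV. COMPARISON OF SEARCH ALGORITHMS

In this section $\nu=1$ and $p_i=1/Q$. Thus $m=1$ and $E|\Psi|^2=2-1/Q$.

### A. Two-Stage and Sequential Search

Suppose each pulse independently reveals $I_i$ with probability $1/2$ and is otherwise erased.

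With $B=4Q$, spend up to $3Q$ pulses resolving all cells, and split another $Q$ pulses among the targets. Resolution fails with probability exponentially small in $Q$, and the cost is always at most $Q$. On success, each target has at least $1+\lfloor Q/|\Psi|\rfloor$ pulses, so the cost is at most $|\Psi|^2/Q$. Hence $J^*(4Q)=O(1/Q)$. By Theorem 1, Algorithm 1 attains cost $O(1/Q)$ with at most $8Q$ pulses.

Now take any two-stage policy with budget $B'\le(Q/4)\log_2Q$. By convexity, the number $U$ of cells unresolved after its first stage satisfies $EU=\sum_i2^{-x_i}\ge Q^{3/4}$. Each such cell has weight $1/Q$. The Cauchy–Schwarz inequality gives

$$EJ\ge\frac{EU^2}{QB'}\ge\frac4{\sqrt Q\log_2Q}.$$

In this model, every two-stage policy, including ARAP, loses a factor of order at least $\sqrt Q/\log Q$ to Algorithm 1. For large $Q$, this remains true with any fixed multiple of the budget.

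### B. The Relaxed Budget

Suppose the first pulse reveals $I_i$. Then $J^*(B)\ge E|\Psi|^2/B=(2-1/Q)/B$. If the budget need only hold in expectation, each target can receive $B-Q$ more pulses, at expected cost $1/(B-Q+1)$.

For $1\ll Q\ll B$, the true optimum is therefore at least about twice the relaxed one. Theorem 1 cannot be proved by comparison with the relaxed optimum alone.

## V. APPLICATION: ENERGY ALLOCATION WITH GAUSSIAN MEASUREMENTS

We return to the continuous-energy radar model of [1],

$$y_i(t)=\sqrt{\lambda(i,t)}\,\theta_iI_i+\xi_i(t),\qquad\Lambda_i=\sum_t\lambda(i,t),\tag{8}$$

with independent standard Gaussian noise $\xi_i(t)$. The pairs $(I_i,\theta_i)$ are independent over cells and constant in time. Each amplitude has a known law on $[-\theta_{\max},\theta_{\max}]$, whose interval probabilities can be evaluated at unit cost. Write $\Gamma=1+\theta_{\max}^2\lambda_T$, where $\lambda_T$ is the energy budget.

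*Corollary 1:* In this model, let $m\ge1$ and $0<\varepsilon<1$.

(a) There is a policy with energy at most $(1+\varepsilon)\lambda_T$ whose expected cost is no greater than that of any policy with energy $\lambda_T$ and finitely many stages. It runs in $2^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(Q,\Gamma)$ operations.

(b) There is a two-stage policy with energy at most $(1+\varepsilon)\lambda_T$ whose expected cost is no greater than that of any two-stage policy with energy $\lambda_T$. It runs in $(2Q)^{\mathrm{poly}(1/\varepsilon)}\mathrm{poly}(\Gamma)$ operations.

*Proof:* Let $\alpha$ be a sufficiently small absolute multiple of $\varepsilon$. Use pulses of energy $\Delta=\lambda_T/\lceil Q/\alpha\rceil$, and put $B=\lceil Q/\alpha\rceil+Q$. Then $B\Delta\le(1+\alpha)\lambda_T$.

The observations (8) can be realized as normalized increments of independent Brownian motions with drifts $\theta_iI_i$, with energy as time. Given the values at multiples of $\Delta$, the intermediate paths are Brownian bridges whose laws do not depend on the drifts. A pulse policy can therefore simulate any continuous-energy policy. It keeps the count of cell $i$ at $\lfloor\Lambda_i/\Delta\rfloor+1$ and samples the bridges. This uses at most $B$ pulses and does not increase the cost. For a two-stage policy, only the first stage is rounded.

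Next we make the state space finite. A pulse return has law $\mathcal N(v,1)$, where $v=\sqrt\Delta\,\theta_iI_i$. Put $\eta=\alpha/(QB)^2$, and round $v$ to the nearest $\tilde v\in\eta\mathbb Z$. Consider the model whose return takes values $y\in\eta\mathbb Z$, $|y|\le\sqrt\Gamma+1/\eta$, with probabilities proportional to $e^{-(y-\tilde v)^2/2}$. This is an exponential family, so the count and the sum of returns form a sufficient state. The model can be built in $\mathrm{poly}(Q,\Gamma,1/\alpha)$ operations.

Adding a uniform variable on $(-\eta/2,\eta/2)$ to $y$ gives a law within $O(\eta)$ of $\mathcal N(v,1)$ in total variation. Rounding recovers $y$. At most $QB$ returns are relevant, and costs in pulse units lie in $[0,Q]$. Thus policies transfer in either direction with a change of $O(\eta Q^2B)=O(\alpha/B)$ in expected cost. By (2), which also holds for $J_2^*$, this is a relative change of $O(\alpha)$.

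Theorems 1 and 2 now give policies with energy $(1+O(\alpha))\lambda_T$ and cost at most $1+C\alpha$ times the respective infimum, for an absolute constant $C$. At the end, add energy $C\alpha\Lambda_i$ to each cell. In (b), this is part of the second stage. The cost (1) is then divided by $1+C\alpha$, and the total energy is at most $(1+\varepsilon)\lambda_T$. ∎

## VI. CONCLUSIONS AND FUTURE WORK

For independent finite-state cells with total prior weight at least one, the optimal sequential search can be approximated in polynomial time, with arbitrarily small fixed relative losses in cost and budget. In the Gaussian model of Section V, any fixed positive margin in decibels suffices to match every multistage policy. Corresponding statements hold within the two-stage class.

We have not shown that the extra energy can be avoided, or that a running time polynomial in $1/\varepsilon$ is possible for all $m\ge1$. Optimization within a fixed number of stages greater than two is also left open. Dependent targets and overlapping beams would need further ideas, since the screening argument uses independence.

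## APPENDIX

### A. Proof of Lemma 2

Write $\mu=\mu_0=h^{-2}$, and let $\rho_i(j)$ be the first count $j'\ge j$ at which $s_i(j')$ is $\mu$-settled. The unlimited Step 1 ends with counts $\rho_i(1)$. Let $\pi$ be optimal for budget $B$, with final counts $\Lambda_i^*$.

Define a policy $\pi^+$ as follows. It performs the unlimited Step 1 and then simulates $\pi$ from the beginning, supplying stored states whenever possible. When $\pi$ requests a state not yet acquired, $\pi^+$ pulses that cell once and continues until it is settled.

By induction, whenever the simulated count of cell $i$ is $j$, its actual count is $\rho_i(j)$. Thus $\pi^+$ ends with counts $\rho_i(\Lambda_i^*)$. Let $S^+$ be their sum and $J^+$ the resulting cost.

The same counts arise by running $\pi$ first and then settling each cell. Consequently,

$$E\Big[J^++\mu\Big(S^+-\sum_i\Lambda_i^*\Big)\Big]=E\sum_iD_\mu(s_i(\Lambda_i^*))\le J^*(B).$$

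The difference $S^+-\sum_i\Lambda_i^*$ is at least $(S^+-B)_+$, so

$$E[J^++\mu(S^+-B)_+]\le J^*(B).\tag{9}$$

Halt $\pi^+$ at the first time, at or after the end of Step 1, when the total count is at least $B$, or when $\pi^+$ ends if that is earlier. Let $\tilde s_i$ be the states at this time. At most $(S^+-B)_+$ pulses have been omitted. Lemma 1(d) and (9) give

$$E\sum_iD_\mu(\tilde s_i)\le J^*(B).$$

At most one of these states is unsettled. Give that cell $h$ more pulses. By Lemma 1(c), the conditional expected cost is then at most $\sum_iD_\mu(\tilde s_i)$.

This continuation of Step 1 uses at most $(B-S)_++h=b$ pulses, and its overall expected cost is at most $J^*(B)$. Its conditional expected cost after Step 1 is at least $V(\mathbf s,b)$, which proves the lemma. ∎

### B. Proof of Lemma 3

Condition on the history of Step 1. All cells are $\mu_0$-settled and $S\le2B$. By Lemma 1(a), the total weight $\omega$ of the light cells satisfies

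$$\omega\le2\mu_0\sum_{i\text{ light}}\Lambda(s_i)^2\le4K^2\delta.\tag{10}$$

*1) Fluctuations of the Light Cells:* Consider any continuation with at most $2B$ pulses. For $l_-\le l\le0$, let $M_l$ be the sum of

$$D_{\mu_l}(s')-E[D_{\mu_l}(s')\mid s]$$

over all transitions $s\to s'$ of light cells. Put $M=\max_l|M_l|$. We claim that

$$EM\le32\varepsilon/B.\tag{11}$$

Fix $\mu=\mu_l$. For one transition, write $v=D_\mu(s)$, $v'=D_\mu(s')$, and $\bar v=E[v'\mid s]$. By (3), $\bar v\ge(v-\mu)_+$, so $\bar v^2\ge v^2-2\mu v$. Orthogonality of martingale increments gives

$$EM_l^2=E\sum(v'^2-\bar v^2)\le E\sum(v'^2-v^2)+2\mu E\sum v.$$

Let $\omega_t$ be the total light weight after $t$ pulses, held constant after stopping. It is a martingale with mean $\omega$. The first sum on the right telescopes cell by cell, and Lemma 1(b) bounds its expectation by $4\mu\omega$. In the second sum, the term at time $t$ is at most $2\sqrt{\mu\omega_t}$, whose mean is at most $2\sqrt{\mu\omega}$. Hence

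$$EM_l^2\le4\mu_l\omega+8\mu_l^{3/2}B\sqrt\omega.$$

Summing the geometric series over $l\le0$ and using (10),

$$EM^2\le\frac2{\varepsilon B^2}\left(4K^2\omega+8K^3\sqrt\omega\right)\le\frac{64K^4\sqrt\delta}{\varepsilon B^2}\le\frac{1024\,\varepsilon^2}{B^2}.$$

This proves (11).

*2) Comparison With an Optimal Continuation:* Take a continuation attaining $V(\mathbf s,b)$. Suppose it gives $Z_H$ pulses to heavy cells and $Z_L\le b-Z_H$ to light cells. By (3), for every $l_-\le l\le0$ its final posterior cost on the light cells is at least

$$\sum_{i\text{ light}}D_{\mu_l}(s_i)-\mu_lZ_L+M_l,$$

where $s_i$ are the states at the end of Step 1. This holds on every sample path. That cost is therefore at least $g(b-Z_H)-M$.

A block policy for Step 2 can imitate this continuation. It simulates the light cells privately, which is possible by independence. It acquires a block from a heavy cell whenever the stored returns of that cell run out. It uses

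$$Z\le Z_H+k(\lceil h/k\rceil-1)\le Z_H+h$$

pulses, and its expected cost on the heavy cells is no larger. Since $g$ is nonincreasing, $g(b+h-Z)\le g(b-Z_H)$.

By (11), the minimum of $E\Phi$ is at most $V(\mathbf s,b)+32\varepsilon/B$. Step 2 therefore achieves

$$E\Phi\le V(\mathbf s,b)+34\varepsilon/B.\tag{12}$$

*3) Cost of Step 3:* Condition also on Step 2. This fixes $z\le2B$ and does not change the law of the light cells. Define $M_l$ and $M$ for the sweep of Step 3, excluding any $h$ final pulses.

Every pulse up to and including pass $l$ is applied at a state that is not $\mu_l$-settled. Hence, after $t$ such pulses, (3) gives the pathwise identity

$$\sum_{i\text{ light}}D_{\mu_l}(s_i^{\rm now})=\sum_{i\text{ light}}D_{\mu_l}(s_i)-\mu_lt+M_l,\tag{13}$$

with $M_l$ summed up to that time.

Suppose the sweep is interrupted in pass $l$, so that $t=z$. All light cells except the current one are $\mu_{l+1}$-settled. For these cells, $W/\Lambda=D_{\mu_{l+1}}\le(1+\varepsilon)D_{\mu_l}$. By (13), their posterior cost is at most $(1+\varepsilon)(g(z)+M)$. The current cell adds at most $\omega_t/h$ to the conditional expected cost. By optional stopping and (10), this contributes at most $\omega/h=O(\varepsilon/B)$ in expectation.

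If the sweep finishes, every light cell is $\mu_{l_-}$-settled. By (13), the posterior light cost is at most $g(z)+\mu_{l_-}z+M$, and $\mu_{l_-}z\le2\varepsilon/B$.

Combining the two cases with (11), the expected light cost is at most $(1+\varepsilon)g(z)+O(\varepsilon/B)$. The total expected cost is thus at most $(1+\varepsilon)E\Phi+O(\varepsilon/B)$, and (12) completes the proof. ∎

### C. Sampled Lookahead

We use the method of [16], for which a crude analysis suffices. Step 2 allows at most $d=\lceil2Kk\rceil$ blocks. Each heavy cell contributes at most $1/(\delta B)$ to (5), and Lemma 1(a) gives $g\le4K^2/B$. Thus $0\le\Phi\le R/B$ with $R=k/\delta+4K^2$. The numbers $k$, $d$, and $R$ are bounded by polynomials in $1/\varepsilon$. When $B<\varepsilon^{-3}$, the same holds with $k=Q$, $d=B$, and $R=B^2$.

Suppose $j\ge1$ blocks remain. Let $q(i)$ be the optimal expected terminal value if the next block goes to cell $i$. Estimate it by simulating that block $r$ times independently. At each simulated outcome, compute $\min\{\Phi,\min_{i'}\hat q(i')\}$ recursively with fresh samples, using just $\Phi$ if no block remains. Let $\hat q(i)$ be the average.

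Let $\beta_j$ be the supremum of $E\max_i|\hat q(i)-q(i)|$ over states with $j$ blocks remaining, and put $\beta_0=0$. Bounding the maximum by a sum gives

$$\beta_j\le k\Big(\frac R{B\sqrt r}+\beta_{j-1}\Big),\qquad\text{so}\qquad\beta_j\le\frac{dk^dR}{B\sqrt r}\quad(j\le d).$$

At each decision, compute fresh estimates. Stop or take a block according to the least of $\Phi,\hat q(1),\dots,\hat q(k)$. In expectation, the true value of the chosen action exceeds the optimal value by at most $2\beta_j$. These losses add over at most $d$ decisions. With $r=\lceil(d^2k^dR/\varepsilon)^2\rceil$, their sum is at most $2\varepsilon/B$.

At most $d^2(kr)^d=2^{\mathrm{poly}(1/\varepsilon)}$ blocks are simulated. Each simulation takes $O(n)$ operations. Once the sums in (4) are stored, each evaluation of $\Phi$ takes $O(k+\varepsilon^{-1}\log(2B))$ operations. ∎

### D. Proof of Theorem 2

Rescale effort so that the budget is one. Then $x_i\in\{1/B,\dots,1\}$, and the optimal cost, again denoted $J_2^*$, lies in $[1,QB]$.

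For a first stage $x$, let $W_i$ be the resulting independent posterior weights, and put

$$S(\mu)=\sum_i\max\{x_i,\sqrt{W_i/\mu}\}.$$

By Lagrange duality, the posterior cost of water-filling to total effort $c\ge1$ is

$$\sup_{\mu>0}\Big\{\sum_i\min_{\Lambda\ge x_i}\Big(\frac{W_i}{\Lambda}+\mu\Lambda\Big)-\mu c\Big\}=\int_0^\infty(S(\mu)-c)_+\,d\mu.\tag{14}$$

The equality holds because the expression in braces vanishes as $\mu\downarrow0$ and has the nonincreasing derivative $S(\mu)-c$. Write $f_x(\mu)=E(S(\mu)-1)_+$.

*1) Restricting the Prices:* Try each power of two $G\in[1,2QB]$ as a guess for $J_2^*$. Put $u_l=\varepsilon^2G(1+\varepsilon)^l$, and let $L$ be the least index with $u_L\ge\varepsilon^{-6}G$. Define

$$A(x)=\sum_{l=0}^{L-1}\varepsilon u_lf_x(u_l).$$

Call $x$ *admissible* if

$$\sum_ix_i\le1,\qquad G^{-1/2}\sum_iE\sqrt{W_i}\le2,\qquad ES(u_L)\le1+2\varepsilon.$$

For admissible $x$ and $c=1+3\varepsilon$, we claim that the expectation of (14) is at most $A(x)+O(\varepsilon G)$.

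Prices below $u_0$ contribute at most $2\sqrt{u_0}\sum_iE\sqrt{W_i}\le4\varepsilon G$. Prices in $[u_0,u_L]$ contribute at most $A(x)$, by monotonicity.

For $\mu\ge u_L$, the variable $S(\mu)-\sum_ix_i$ is a sum of independent terms in $[0,\mu^{-1/2}]$. Take $t=\varepsilon\sqrt\mu/4$ and use $e^y\le1+y+y^2$ on $[0,1]$. This gives

$$E(S(\mu)-c)_+\le t^{-1}\exp\{t[(1+\varepsilon/4)(1+2\varepsilon)-c]\}\le t^{-1}e^{-t\varepsilon/2}.$$

The integral of the right side over $\mu\ge\varepsilon^{-6}$ is $64\varepsilon^{-3}e^{-1/(8\varepsilon)}=O(\varepsilon)$. This proves the claim.

Now let $x^*$ be optimal and suppose $J_2^*\le G<2J_2^*$. The Cauchy–Schwarz and Jensen inequalities give $\sum_iE\sqrt{W_i}\le\sqrt{J_2^*}$. Also, $f_{x^*}$ is nonincreasing with integral $J_2^*$, so $f_{x^*}(u_L)\le J_2^*/u_L\le\varepsilon$. Thus $x^*$ satisfies the stronger conditions

$$\sum_ix_i\le1,\qquad G^{-1/2}\sum_iE\sqrt{W_i}\le1,\qquad ES(u_L)\le1+\varepsilon.\tag{15}$$

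Since $\varepsilon u_l=(1+\varepsilon)(u_l-u_{l-1})$, we also have $A(x^*)\le(1+\varepsilon)J_2^*$.

*2) Minimizing Over First Stages:* As in [17], we approximate by a short sum of exponentials. The function $\phi(v)=(1+\ln v)_+$, with $\phi(0)=0$, is Lipschitz on $[0,1]$, and

$$f_x(\mu)=ES(\mu)-1+E\phi(e^{-S(\mu)}).$$

Its Bernstein polynomial of degree $r=\lceil\varepsilon^{-14}\rceil$ has uniform error $O(\varepsilon^7)$. The absolute values of its monomial coefficients sum to at most $3^r$. Since $\sum_{l=0}^{L-1}\varepsilon u_l\le2\varepsilon^{-6}G$, we can compute an estimate $\hat A$ with $|\hat A-A(x)|=O(\varepsilon G)$ from the statistics

$$G^{-1/2}\sum_iE\sqrt{W_i},\qquad ES(u_l),\qquad-\ln Ee^{-jS(u_l)}\qquad(0\le l\le L,\ 1\le j\le r),$$

provided each is known to within $\gamma=\varepsilon^73^{-r}$.

By independence, each statistic is a sum over cells of nonnegative terms, and the $i$th term depends only on $x_i$. For admissible $x$, we have $ES(u_l)\le1+2/\varepsilon$. By Jensen's inequality, all the statistics are then at most $r(1+2/\varepsilon)$.

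Round each term down to a multiple of $\gamma/Q$, and process the cells in order. For each vector of rounded partial sums within this bound, retain a partial allocation of least total effort. There are $(2Q)^{\mathrm{poly}(1/\varepsilon)}$ such vectors.

Among the final allocations whose total effort and rounded statistics satisfy (15), if there are any, choose one minimizing $\hat A$. It is admissible because $\gamma\le\varepsilon$. Its expected cost is therefore at most $\hat A+C\varepsilon G$ for an absolute constant $C$.

Return the allocation with the least such bound over all guesses $G$. For the guess with $J_2^*\le G<2J_2^*$, the rounded vector of $x^*$ is among those retained. The returned bound is thus at most

$$A(x^*)+O(\varepsilon G)\le(1+O(\varepsilon))J_2^*.$$

There are $O(\log(2n))$ guesses, and each takes $(2Q)^{\mathrm{poly}(1/\varepsilon)}n$ operations. ∎
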